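# A short proof that the iterated MMSE estimator dominates least squares in effective dimension at least four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear Gaussian regression model with a model matrix of full column rank and known positive definite noise covariance. Eldar and Chernoi showed that their pre-test type estimator has smaller mean-squared error (MSE) than least squares (LS) at every parameter value, provided that the effective dimension is at least 4. Their proof uses Taylor bounds, induction on the dimension and fifteen numerically evaluated inequalities. We prove the same theorem without these ingredients. A rational parametrization of the shrinkage factor and an integration by parts treat all dimensions together, and every step can be checked by hand.

*Keywords:* Pre-test estimators; Dominating estimators; Effective dimension; Integration by parts

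## 1. Introduction

The least-squares (LS) method is the standard way to recover a deterministic vector from linear measurements in Gaussian noise. It has been known since Stein (1956) and James and Stein (1961) that, for a normal mean in white noise and dimension at least 3, shrinkage can lower the mean-squared error (MSE) at every parameter value. Bock (1975) extended this result to correlated errors. There the role of the dimension is played by the *effective dimension*, the trace of the LS covariance divided by its largest eigenvalue.

A pre-test estimator modifies LS in a different way, replacing it by zero when a test statistic is small. The classical rule of this kind does not dominate LS (Sclove et al., 1972; Judge and Bock, 1978). Eldar and Chernoi (2008) obtained a discontinuous rule with better behavior by iterating the linear minimum MSE (MMSE) estimate; related iterations appear in Hemmerle (1975) and Vinod (1976). Their main result, Theorem 2 of their paper, is that this iterated MMSE (IMMSE) estimator strictly dominates LS when the effective dimension is at least 4.

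The usual sufficient conditions for domination do not cover this rule. It violates the monotonicity condition of Baranchik (1970), and it lacks the absolute continuity needed for the unbiased risk estimates of Efron and Morris (1976) and Stein (1981). Those estimates can be extended to rules with jumps (Tibshirani, 2015; Mikkelsen and Hansen, 2018), but here the additional term has the unfavorable sign.

The only earlier proof we know is the original one, which expands the MSE difference in a Poisson series. Its coefficients are bounded by means of Taylor approximations of order up to 10, incomplete Gamma functions and exponential integrals. Fifteen of these bounds are evaluated numerically. An induction on the dimension is then carried out twice, first for white noise and then for the general model.

We keep the Poisson reduction of Eldar and Chernoi, which rests on identities found in Judge and Bock (1978), and derive it in a few lines. Our contribution is a direct proof that all the coefficients are positive. The technique, integration by parts against a chi-square density, is classical (Efron and Morris, 1976). The point is to apply it so that the boundary terms at the threshold cancel and the remaining integral is easy to bound. Section 2 defines the estimators, and Section 3 reduces the theorem to one chi-square inequality, which is proved in Appendix A.

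Vectors and matrices are set in boldface, a prime denotes transposition, and a dot denotes differentiation with respect to $x$. For a bounded measurable function $g$ we abbreviate
$$g_\nu=E\{g(\chi^2_\nu)\},$$
where $\chi^2_\nu$ is a central chi-square variable with $\nu$ degrees of freedom.

## 2. The LS and IMMSE estimators

The observations are
$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\mathbf C),\tag{1}$$
where $\boldsymbol\beta\in\mathbb R^m$ is unknown. The $n\times m$ matrix $\mathbf X$ has rank $m$, the matrix $\mathbf C$ is positive definite, and both are known. Put
$$\mathbf Q=(\mathbf X'\mathbf C^{-1}\mathbf X)^{-1},\qquad \hat{\boldsymbol\beta}_{\rm LS}=\mathbf Q\mathbf X'\mathbf C^{-1}\mathbf y,\qquad a=\hat{\boldsymbol\beta}_{\rm LS}'\mathbf Q^{-1}\hat{\boldsymbol\beta}_{\rm LS},$$
so that $\hat{\boldsymbol\beta}_{\rm LS}\sim\mathcal N(\boldsymbol\beta,\mathbf Q)$. The IMMSE estimator is
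$$\hat{\boldsymbol\beta}_{\rm IMMSE}=(1-\delta(a))\hat{\boldsymbol\beta}_{\rm LS},\qquad 
\delta(a)=\begin{cases}1,& a\le 4,\\[2pt] \frac12\left(1-\sqrt{1-4/a}\right),& a>4.\end{cases}\tag{2}$$
We also use the function $\psi=2\delta-\delta^2$. Both $\delta$ and $\psi$ take values in $(0,1]$.

## 3. LS domination of the IMMSE estimator

We work directly with the general model (1). The white noise case $\mathbf X=\mathbf C=\mathbf I$, in which the effective dimension is $m$, needs no separate treatment.

**Theorem 1** (Eldar and Chernoi, 2008). *In the model* (1), *let $\sigma_{\max}$ be the largest eigenvalue of $\mathbf Q$, and suppose that $d=\operatorname{tr}(\mathbf Q)/\sigma_{\max}\ge4$. Then*
$$E\{\|\hat{\boldsymbol\beta}_{\rm IMMSE}-\boldsymbol\beta\|^2\}<E\{\|\hat{\boldsymbol\beta}_{\rm LS}-\boldsymbol\beta\|^2\}\qquad\text{for every }\boldsymbol\beta\in\mathbb R^m .$$

**Proof.** Write $\mathbf Q=\mathbf V\boldsymbol\Sigma\mathbf V'$ with $\mathbf V$ orthogonal and $\boldsymbol\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, and let
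$$\mathbf v=\boldsymbol\Sigma^{-1/2}\mathbf V'\hat{\boldsymbol\beta}_{\rm LS},\qquad \mathbf u=\boldsymbol\Sigma^{-1/2}\mathbf V'\boldsymbol\beta .$$
Then $\mathbf v\sim\mathcal N(\mathbf u,\mathbf I_m)$ and $a=\mathbf v'\mathbf v$. The MSE of LS minus that of IMMSE is
$$\Delta=\sum_{i=1}^m\sigma_i\,E\{\psi(a)v_i^2-2\delta(a)u_iv_i\}.\tag{3}$$
Set $\lambda=\mathbf u'\mathbf u/2$ and $P_k=e^{-\lambda}\lambda^k/k!$. The expectations in (3) are given by two standard identities (Judge and Bock, 1978), whose proof we include.

**Lemma 1.** *For bounded measurable $g$,*
$$E\{g(a)v_i\}=u_i\sum_{k\ge0}P_k\,g_{m+2k+2},\qquad E\{g(a)v_i^2\}=\sum_{k\ge0}P_k\,(g_{m+2k+2}+u_i^2g_{m+2k+4}).$$

**Proof.** The non-central chi-square law of $a$ is a Poisson mixture of central ones, that is, $E\{g(a)\}=\sum_kP_kg_{m+2k}$. After multiplication by $e^\lambda$ this reads
$$(2\pi)^{-m/2}\int_{\mathbb R^m} g(\mathbf z'\mathbf z)\,e^{\mathbf u'\mathbf z-\mathbf z'\mathbf z/2}\,d\mathbf z=\sum_{k\ge0}\frac{\lambda^k}{k!}\,g_{m+2k}.$$
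Differentiate once and twice in $u_i$, which is permitted because $g$ is bounded, and multiply by $e^{-\lambda}$. □

By Lemma 1, $\Delta=\operatorname{tr}(\mathbf Q)\,\xi_1-(\mathbf u'\boldsymbol\Sigma\mathbf u)\,\xi_2$, where
$$\xi_1=\sum_{k\ge0}P_k\psi_{m+2k+2}>0,\qquad \xi_2=\sum_{k\ge0}P_k(2\delta_{m+2k+2}-\psi_{m+2k+4}).$$
If $\xi_2\le0$, then $\Delta>0$. Otherwise, we use $\operatorname{tr}(\mathbf Q)\ge4\sigma_{\max}$, $\mathbf u'\boldsymbol\Sigma\mathbf u\le2\lambda\sigma_{\max}$ and $\lambda P_k=(k+1)P_{k+1}$ to get
$$\Delta\ge\sigma_{\max}(4\xi_1-2\lambda\xi_2)=2\sigma_{\max}\sum_{k\ge0}P_k\left[(k+2)\psi_{m+2k+2}-2k\,\delta_{m+2k}\right].\tag{4}$$
Since $m\ge d\ge4$, the following proposition applies to every bracket in (4), with $\nu=m+2k$.

**Proposition 1.** *For all integers $k\ge0$ and $\nu\ge2k+4$,*
$$(k+2)\,\psi_{\nu+2}>2k\,\delta_\nu .$$

The proof is given in Appendix A. As $P_0>0$, it follows from (4) that $\Delta>0$. □

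## 4. Conclusion

Strict domination of LS by the IMMSE estimator for $d\ge4$ follows from a single inequality between central chi-square expectations. The proof of that inequality needs neither induction on the dimension nor numerical integration. Its main step is the identity (10) below, which is combined with two algebraic bounds on the shrinkage factor.

## Appendix A

**Proof of Proposition 1.** The case $k=0$ is clear, so let $k\ge1$. Define
$$p=\frac\nu2-4,\qquad c=\frac{2k\nu}{k+2},\qquad w(x)=x^{p+3}e^{2-2x}.$$
The assumption $\nu\ge2k+4$ gives
$$p\ge k-2,\qquad c=2\nu-\frac{4\nu}{k+2}\le 2\nu-8=4(p+2).\tag{5}$$
The density of $\chi^2_\nu/4$ is proportional to $w$, and $\nu\psi_{\nu+2}=E\{\chi^2_\nu\,\psi(\chi^2_\nu)\}$. The proposition is therefore equivalent to
$$J:=\int_0^\infty\left[4x\psi(4x)-c\,\delta(4x)\right]w(x)\,dx>0 .$$
We write $J=J_0+J_1$ for the contributions of $(0,1)$ and $(1,\infty)$.

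*Below the threshold.* Integrating $\frac{d}{dx}(xw)=(\nu/2-2x)w$ over $(0,1)$ gives
$$\mu:=\nu\int_0^1w\,dx=2+4\int_0^1xw\,dx .\tag{6}$$
On this interval $\delta(4x)=\psi(4x)=1$, so
$$J_0=(\mu-2)-\frac{2k}{k+2}\,\mu=-2-\frac{k-2}{k+2}\,\mu .\tag{7}$$

*Above the threshold.* For $x>1$, the number $\delta=\delta(4x)$ lies in $(0,\frac12)$ and satisfies $4x\delta(1-\delta)=1$. In terms of $t=\delta/(1-\delta)\in(0,1)$ we therefore have
$$x=\frac{(1+t)^2}{4t},\qquad x-1=\frac{(1-t)^2}{4t},\qquad 4x\delta(4x)=1+t,\qquad 4x\psi(4x)=2+t .\tag{8}$$
Let
$$\omega(x)=1-xt=\tfrac14(1-t)(3+t)\in(0,1).$$
We need two bounds on this function.

**Lemma 2.** *For $x>1$,*
$$x(x-1)\dot\omega\le\tfrac12\omega\qquad\text{and}\qquad x\omega\ge\tfrac54\sqrt{x-1}.$$

**Proof.** From $d\omega/dt=-(1+t)/2$ and $dx/dt=-(1-t^2)/(4t^2)$ we get $\dot\omega=2t^2/(1-t)$. Hence
$$x(x-1)\dot\omega=\tfrac18(1-t)(1+t)^2\le\tfrac18(1-t)(3+t)=\tfrac12\omega .$$
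For the second bound, (8) gives $x\omega/\sqrt{x-1}=(1+t)^2(3+t)/(8\sqrt t)$, and
$$(1+t)^2(3+t)-10\sqrt t=t^3+5\left(t-\tfrac3{10}\right)^2+10\left(\sqrt t-\tfrac12\right)^2+\tfrac1{20}>0 .\qquad\square$$

Put $\rho(x)=x^pe^{2-2x}$, so that $w=x^3\rho$. By (5), (8) and $xt=1-\omega$,
$$\begin{aligned}
J_1&\ge\int_1^\infty\left[2+t-\frac{(p+2)(1+t)}{x}\right]x^3\rho\,dx\\
&=\int_1^\infty\left[2x^3-(p+1)x^2-(p+2)x\right]\rho\,dx+\int_1^\infty(p+2-x)\,x\omega\rho\,dx .
\end{aligned}\tag{9}$$
The first integrand in the last line is the derivative of $-(x^3+x^2)\rho$, so its integral is $2$. For the second integral we use the identity
$$\frac{d}{dx}\left[x(x-1)\omega\rho\right]=\left[2(p+2-x)x\omega-(px+p+1)\omega+x(x-1)\dot\omega\right]\rho .\tag{10}$$
The function $x(x-1)\omega\rho$ tends to $0$ at both ends of $(1,\infty)$. Integrating (10) and applying the first bound of Lemma 2, we obtain
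$$\int_1^\infty(p+2-x)\,x\omega\rho\,dx\ \ge\ T:=\frac12\int_1^\infty\left[p(x+1)+\tfrac12\right]\omega\,x^pe^{2-2x}\,dx .$$
Thus $J_1\ge2+T$. On adding (7), the boundary terms $2$ and $-2$ cancel:
$$J\ge T-\frac{k-2}{k+2}\,\mu .\tag{11}$$

*The case $k\le2$.* If $p\ge0$, then $T>0$, and (11) gives $J>0$. If $p<0$, then (5) forces $k=1$ and $p\ge-1$. In that case $0<\omega x^p<1$ on $(1,\infty)$, and $\mu>2$ by (6). Therefore
$$J\ge-\frac12\int_1^\infty(x+1)e^{2-2x}\,dx+\frac23=-\frac58+\frac23>0 .$$

*The case $k\ge3$.* Now $p\ge k-2\ge1$. Since $xe^{1-x}\le1$, we have $xw=x^{p+2}(xe^{1-x})^2\le x^3$ on $(0,1)$. By (6), $\mu\le3$, and so
$$\frac{k-2}{k+2}\,\mu\le\frac{3p}{p+4}.\tag{12}$$
On $(1,\infty)$, the second bound of Lemma 2 gives $\omega x^p\ge x\omega\ge\frac54\sqrt{x-1}$. Substituting $s=x-1$,
$$T\ge\frac58\int_0^\infty\left[p(s+2)+\tfrac12\right]\sqrt s\,e^{-2s}\,ds=\frac{5\sqrt{2\pi}}{256}\,(11p+2)>\frac{11p+2}{21}.\tag{13}$$
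Here we used $\int_0^\infty s^{1/2}e^{-2s}ds=\sqrt{2\pi}/8$, $\int_0^\infty s^{3/2}e^{-2s}ds=3\sqrt{2\pi}/32$ and $\sqrt{2\pi}>5/2$. Combining (11)–(13),
$$J>\frac{11p+2}{21}-\frac{3p}{p+4}=\frac{(p-1)(11p-6)+2}{21(p+4)}>0 .\qquad\square$$
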